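\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\RN}{\mathcal{R}_N}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bd}{\mathbf{d}}

\title{Generalized conditional gradient:\\ optimal linear rate and exact oracle complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This report sharpens the $O(1/k)$ bound of Rakotomamonjy, Flamary and Courty \cite{rfc} for the generalized conditional gradient method. Let the linearized term be $L$-smooth and the other term $\mu$-strongly convex. We give an algorithm that uses one gradient and one subproblem per iteration and converges geometrically with ratio $(1-\sqrt{\mu/(L+\mu)})^2$. We then determine exactly, for every $L$, $\mu$, diameter and $N$, the smallest error that a deterministic method can guarantee with $N$ subproblems in high dimension. It follows that the ratio above is optimal.
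\end{abstract}

\section{Generalized conditional gradient}

Consider the composite problem
\begin{equation}\label{eq:prob}
\min_{x\in\Pp}\quad F(x)=f(x)+g(x),
\end{equation}
where $\Pp\subset\R^d$ is convex and compact, with Euclidean diameter at most $D$. The function $f$ is convex on $\R^d$ and its gradient is $L$-Lipschitz, $L>0$. The function $g$ is continuous and $\mu$-strongly convex on $\Pp$, $\mu\ge0$, and need not be differentiable. We write $x^\star$ for a minimizer. We are given a point $x_0\in\Pp$ and an \emph{oracle} that solves the partially linearized problem,
\[
S(u)\in\argmin_{s\in\Pp}\quad \ip{u}{s}+g(s).
\]

The method of Bredies et al.\ \cite{bredies}, called CGS in \cite{rfc}, minimizes $F$ on the segment from $x_k$ to $S(\nabla f(x_k))$. It is shown in \cite{rfc} that the certificate
\[
G(x)=\ip{\nabla f(x)}{x-s}+g(x)-g(s),\qquad s=S(\nabla f(x)),
\]
is an upper bound on $F(x)-F(x^\star)$. The main theorem of \cite{rfc} is $F(x_k)-F(x^\star)\le 2C_F/(k+2)$, where $C_F$ is the curvature constant of $F$. Only the curvature of $f$ matters here \cite{bach,nesterov18}. Indeed, convexity of $g$ gives
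\begin{equation}\label{eq:descent}
F(x+\alpha(s-x))\le F(x)-\alpha G(x)+\tfrac12\alpha^2LD^2\qquad(0\le\alpha\le1),
\end{equation}
and the induction of \cite{jaggi} then yields
\begin{equation}\label{eq:old}
F(x_k)-F(x^\star)\le \frac{2LD^2}{k+2}\qquad(k\ge1).
\end{equation}

In both applications of \cite{rfc} the term $g$ is strongly convex, and this is known to give geometric convergence (see Section~\ref{sec:related}). We determine how much it can give. Throughout, let
\[
q=\frac{\mu}{L+\mu},\qquad \theta=\sqrt q,\qquad \rho=1-\theta,\qquad \ell=1-q=\rho(2-\rho).
\]
For $\mu>0$, Algorithm~\ref{algo} satisfies $F(x_k)-F(x^\star)\le42\,\rho^{2k}G(x_0)$ (Theorem~\ref{th:linear}). As $\mu/L\to0$, the exponent is twice the best one we know of for methods that use only $\nabla f$ and $S$. Theorem~\ref{th:exact} then expresses the minimax error after $N$ oracle calls exactly, as the value of a problem on planar polygons. This error lies between $\varepsilon_N/24$ and $\varepsilon_N$, where
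\begin{equation}\label{eq:eps}
\varepsilon_N=\frac{L^2D^2}{L+\mu}\ \min_{1\le n\le N}\frac{\rho^{2(N-n)}}{n}.
\end{equation}
For all $\mu\ge0$ and $N\ge2$ we have $\varepsilon_N\le LD^2/N\le2LD^2/(N+2)$.

These results need a Euclidean Lipschitz constant, which is a stronger hypothesis on $f$ than finite curvature, and the methods use $L$ and $\mu$. The exactly optimal method also needs $N$ in advance, and each of its steps solves an auxiliary problem in $f$ alone. Algorithm~\ref{algo} needs neither.

\begin{algorithm}[t]
\caption{Generalized conditional gradient with optimal ratio ($\mu>0$)}\label{algo}
\begin{algorithmic}[1]
\STATE Set $y_0=z_0=x_0$, $\ p_0=\pi_0=u_0=\nabla f(x_0)$ and $s_0=S(u_0)$
\FOR{$k=1,2,\dots$}
\STATE $y_k=\rho^2\big(y_{k-1}-\frac1L(p_{k-1}-\pi_{k-1})\big)+(1-\rho^2)z_{k-1}$, $\quad p_k=\nabla f(y_k)$
\STATE $\pi'=\pi_{k-1}+\theta(p_k-\pi_{k-1})$, $\quad z'=z_{k-1}-\frac{\theta}{\mu}(p_k-\pi_{k-1})$
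\STATE $u_k=\rho^2\big(u_{k-1}+\mu(s_{k-1}-z')\big)+(1-\rho^2)\pi'$, $\quad s_k=S(u_k)$
\STATE $z_k=z'+\theta(s_k-z')$, $\quad\pi_k=\pi'+\theta L(s_k-z')$
\STATE $x_k=\rho^2x_{k-1}+(1-\rho^2)s_k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence analysis}

In all proofs except that of Corollary~\ref{cor}, we divide $F$ by $L+\mu$, so that $L=\ell$ and $\mu=q$. We begin by rewriting \eqref{eq:prob} so that both constants appear in a single quadratic form. Let $h=g-\frac q2\|\cdot\|^2$ on $\Pp$ and $h=+\infty$ elsewhere. This function is convex, and the optimality condition of the oracle is
\begin{equation}\label{eq:subg}
s=S(u)\quad\Longrightarrow\quad -(u+qs)\in\partial h(s).
\end{equation}
Define also
\begin{equation}\label{eq:K}
K(x,r)=\tfrac\ell2\|x-r\|^2+\tfrac q2\|x\|^2=\tfrac12\|x-\ell r\|^2+\tfrac{q\ell}2\|r\|^2 .
\end{equation}
The following is the classical representation of a smooth convex function as a Moreau envelope.

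\begin{proposition}\label{prop:env}
There is a convex function $\chi:\R^d\to(-\infty,+\infty]$ such that, for every $x\in\R^d$,
\[
f(x)\le\chi(r)+\tfrac\ell2\|x-r\|^2\quad\text{for all }r.
\]
For $r=x-\nabla f(x)/\ell$, equality holds and $\nabla f(x)\in\partial\chi(r)$. In particular, for $x\in\Pp$,
\[
F(x)=\min_r\ h(x)+\chi(r)+K(x,r).
\]
\end{proposition}

\begin{proof}
Let $\chi(r)=\sup_y\{f(y)+\ip{\nabla f(y)}{r-y}+\frac1{2\ell}\|\nabla f(y)\|^2\}$. Taking $y=x$ gives the inequality. For $r=x-\nabla f(x)/\ell$, the expression in braces equals
\[
f(y)+\ip{\nabla f(y)}{x-y}+\tfrac1{2\ell}\|\nabla f(y)-\nabla f(x)\|^2-\tfrac1{2\ell}\|\nabla f(x)\|^2 .
\]
The first three terms sum to at most $f(x)$ \cite[Theorem 2.1.5]{nesterov04}. So the supremum is attained at $y=x$, which proves the other claims.
\end{proof}

\subsection{Intermediate results and gap certificate}

In this subsection and the next, $\mu>0$ and we study Algorithm~\ref{algo}. Translating the problem translates $x_k,y_k,z_k,s_k$. Moving a linear term from $f$ to $g$ translates $p_k,\pi_k,u_k$. Neither operation affects the error or the certificate. We therefore assume
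\[
x^\star=0,\qquad\nabla f(0)=0,\qquad f(0)=g(0)=0 .
\]
Then $0$ minimizes $f$, and it minimizes $g$ over $\Pp$. Hence $h$ and $\chi$ are nonnegative and vanish at $0$. Put
\[
r_k=y_k-p_k/\ell,\qquad v_k=u_k+qs_k,\qquad a_k=\pi_k+qz_k,\qquad b_k=\theta(\ell z_k-\pi_k).
\]
Thus $p_k\in\partial\chi(r_k)$ and $-v_k\in\partial h(s_k)$.

\begin{lemma}
For all $k\ge1$,
\begin{align}
p_k&=\ell a_{k-1}+\rho b_{k-1}-b_k, & \ell(r_k-\rho^2r_{k-1})&=b_k+\rho b_{k-1},\label{eq:idf}\\
\theta s_k&=a_k-\rho a_{k-1}+b_k, & v_k-\rho^2v_{k-1}&=\theta(a_k+\rho a_{k-1}).\label{eq:idg}
\end{align}
\end{lemma}

\begin{proof}
The inverse change of variables is $z=a+b/\theta$, $\pi=\ell a-\theta b$. Line 4 fixes $a$ and subtracts $p_k-\pi_{k-1}$ from $b$. Line 6 fixes $b$ and adds $\theta(s_k-z')$ to $a$. Therefore
\[
p_k-\pi_{k-1}=b_{k-1}-b_k,\qquad \theta(s_k-z')=a_k-a_{k-1},\qquad z'=a_{k-1}+b_k/\theta,
\]
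which gives the two identities on the left. Lines 3 and 5 give
\begin{align*}
\ell(r_k-\rho^2r_{k-1})&=(1-\rho^2)b_{k-1}/\theta-(p_k-\pi_{k-1}),\\
v_k-\rho^2v_{k-1}&=(1-\rho^2)a_{k-1}+q(s_k-z').
\end{align*}
Since $1-\rho^2=\theta(1+\rho)$, the two identities on the right follow.
\end{proof}

Let $\delta_k=-\ip{v_k}{s_k}-h(s_k)=\max_s\{-\ip{v_k}{s}-h(s)\}\ge0$, and define
\[
V_k=h(x_k)+\delta_k+\rho\chi(r_k)+\|a_k\|^2+\ip{a_k}{b_k}+\tfrac\rho\ell\|b_k\|^2 .
\]
This quantity contracts, and the certificate controls its initial value.

\begin{lemma}\label{lm:lyap}
We have $V_0\le2G(x_0)$, and $V_k\le\rho^2V_{k-1}$ for all $k\ge1$.
\end{lemma}

\begin{proof}
Apply the subgradient inequality of $\chi$ at $r_k$ to the points $r_{k-1}$ and $0$, with weights $\rho^2$ and $1-\rho^2$. By \eqref{eq:idf},
\begin{align*}
\chi(r_k)-\rho^2\chi(r_{k-1})&\le\ip{p_k}{r_k-\rho^2r_{k-1}}\\
&=\ip{a_{k-1}}{b_k+\rho b_{k-1}}+\tfrac1\ell\big(\rho^2\|b_{k-1}\|^2-\|b_k\|^2\big).
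\end{align*}
Next, $\delta_{k-1}\ge-\ip{v_{k-1}}{s_k}-h(s_k)$ and $h(x_k)\le\rho^2h(x_{k-1})+(1-\rho^2)h(s_k)$. By \eqref{eq:idg},
\begin{align*}
h(x_k)+\delta_k-\rho^2\big(h(x_{k-1})+\delta_{k-1}\big)&\le-\ip{v_k-\rho^2v_{k-1}}{s_k}\\
&=\rho^2\|a_{k-1}\|^2-\|a_k\|^2-\ip{a_k+\rho a_{k-1}}{b_k}.
\end{align*}
Add $\rho$ times the first inequality to the second. The terms in $\ip{a_{k-1}}{b_k}$ cancel, and we obtain $V_k\le\rho^2V_{k-1}$.

The last three terms of $V_0$ sum to $q\|x_0\|^2+\theta\ip{p_0}{x_0}+\frac\rho\ell\|p_0\|^2$. Moreover,
\[
\chi(r_0)\le\ip{p_0}{r_0}=\ip{p_0}{x_0}-\tfrac1\ell\|p_0\|^2,\qquad \delta_0\le-\ip{p_0}{s_0}-g(s_0).
\]
Hence $V_0\le G(x_0)+\frac q2\|x_0\|^2$. Finally, $\frac q2\|x_0\|^2\le F(x_0)\le G(x_0)$.
\end{proof}

\subsection{Proof of linear convergence}

It remains to pass from $V_k$ to the objective value without losing a factor that depends on $L/\mu$.

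\begin{theorem}\label{th:linear}
Let $\mu>0$. For each $k\ge0$, the iterate $x_k$ of Algorithm~\ref{algo} belongs to $\Pp$ and
\[
F(x_k)-F(x^\star)\le42\left(1-\sqrt{\frac{\mu}{L+\mu}}\right)^{2k}G(x_0).
\]
\end{theorem}

\begin{proof}
Feasibility follows from line 7. Since $\rho/\ell\ge\frac12$, the quadratic part of $V_k$ is at least
\[
\tfrac12\|a_k\|^2+\tfrac12\|a_k+b_k\|^2=\tfrac14\|b_k\|^2+\tfrac14\|2a_k+b_k\|^2 .
\]
Put $t_k=\rho^k\sqrt{V_0}$. Lemma~\ref{lm:lyap} gives $V_k\le t_k^2$, and so
\[
\|a_k\|\le\sqrt2\,t_k,\qquad\|b_k\|\le2t_k,\qquad\|(1+\rho)a_k+b_k\|\le2t_k .
\]
For the last bound, note that the vector is a convex combination of $a_k+b_k$ and $2a_k+b_k$.

Let $c_k=x_k-\ell\rho r_k-(1+\rho)a_k-b_k$. Line 7, \eqref{eq:idf} and \eqref{eq:idg} give
\[
c_k=\rho^2c_{k-1}-(1+\rho)\rho\theta\,a_{k-1},\qquad \theta\ell r_k=\rho^2\,\theta\ell r_{k-1}+\theta(b_k+\rho b_{k-1}).
\]
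The initial values are $c_0=-\rho a_0$ and $\theta\ell r_0=b_0$. Since $\rho+\theta=1$, induction yields $\|c_k\|\le2\sqrt2\,t_k$ and $\|\theta\ell r_k\|\le4t_k$.

Now apply Proposition~\ref{prop:env} with $r=\rho r_k$. Using $\chi(\rho r_k)\le\rho\chi(r_k)$ and $\rho^2\le\ell$, we get
\begin{align*}
F(x_k)&\le h(x_k)+\rho\chi(r_k)+\tfrac12\|x_k-\ell\rho r_k\|^2+\tfrac{\rho^2}{2\ell}\|\theta\ell r_k\|^2\\
&\le\big(1+\tfrac12(2+2\sqrt2)^2+8\big)t_k^2\le21\,t_k^2 .
\end{align*}
The result follows from $V_0\le2G(x_0)$.
\end{proof}

\subsection{Optimal rate of convergence}

We now allow any $\mu\ge0$. A \emph{method} is a deterministic procedure that is given $L,\mu,D,N,x_0$ and the whole function $f$. It may call $S$ at $N$ points of its choice. It may also evaluate $g$ anywhere in the convex hull of $x_0$ and the answers received, so line searches are covered. On every instance it must return a point of $\Pp$. When $\mu=0$, the rule by which $S$ breaks ties is part of the instance.

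Fix $d\ge3N+1$. Let $\RN$ be the infimum over methods of the supremum over instances of the final error $F(x)-F(x^\star)$. We describe $\RN$ through the following objects.

\begin{definition}
A \emph{chain} of length $N$ consists of points $Z_j=(X_j,Y_j)\in\R_+^2$ and numbers $T_j$, for $1\le j\le N+1$. They satisfy $1=X_1\ge\dots\ge X_{N+1}=0$, $T_{N+1}=1$ and, with $m_j=1-X_{j+1}$,
\begin{equation}\label{eq:chain}
1\le T_j\le\min\big\{|Z_j|^2,\ |Z_{j+1}|^2,\ Z_j\cdot Z_{j+1}+qm_j\big\}\qquad(1\le j\le N).
\end{equation}
Its \emph{cost} is $\sum_{j=1}^{N+1}(|Z_j|^2-T_j)$, and $E_N(q)$ denotes the infimum of the costs. A chain is \emph{taut} if the $X_j$ decrease strictly, all $Y_j$ are positive, and $T_j=Z_j\cdot Z_{j+1}+qm_j$ for all $j\le N$.
\end{definition}

Given a chain, set $T_0=1$ and introduce the nonnegative numbers
\[
\alpha_j=|Z_j|^2-T_j\quad(1\le j\le N+1),\qquad\beta_i=|Z_{i+1}|^2-T_i\quad(0\le i\le N).
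\]
Then $\sum_{i<l}\beta_i-\sum_{j\le l}\alpha_j=T_l-1\ge0$, with equality for $l=N+1$. We can thus serve the demands $\alpha_1,\alpha_2,\dots$ in turn from the supplies $\beta_i$ of smaller index. This gives weights $\lambda_{ij}\ge0$, $0\le i<j\le N+1$, with $\sum_j\lambda_{ij}=\beta_i$ and $\sum_i\lambda_{ij}=\alpha_j$. Their sum is the cost of the chain, and
\begin{equation}\label{eq:weights}
T_l=1+\sum_{i<l<j}\lambda_{ij},\qquad|Z_l|^2=1+\sum_{i<l\le j}\lambda_{ij}.
\end{equation}

We first estimate $E_N(q)$. Write $\Sigma_N=\sum_{i=0}^{N-1}\rho^{2i}$.

\begin{lemma}\label{lm:est}
For $1\le n\le N$,
\[
\frac{\rho^{2N}}{1+\Sigma_N}\le E_N(q)\le\frac{2\ell^2\rho^{2(N-n)}}{n}.
\]
\end{lemma}

\begin{proof}
Take any chain and let $t_j=|Z_j-(1,0)|$. Since $|Z_{j+1}|\ge1$, we have $2m_j\le t_{j+1}^2$. So \eqref{eq:chain} gives $|Z_{j+1}-Z_j|^2\le\alpha_j+\beta_j+qt_{j+1}^2$, and the triangle inequality gives $\rho t_{j+1}\le t_j+\sqrt{\alpha_j+\beta_j}$. As $t_1^2=\beta_0$ and $t_{N+1}^2\ge2$,
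\[
\sqrt2\,\rho^N\le\sqrt{\beta_0}+\sum_{j=1}^N\rho^{j-1}\sqrt{\alpha_j+\beta_j}.
\]
The numbers under the roots on the right sum to at most twice the cost. The Cauchy--Schwarz inequality proves the lower bound.

For the upper bound, suppose that $0=A_1\le\dots\le A_{N+1}=A$, with $A>0$, and that numbers $e_j\ge0$ satisfy
\begin{equation}\label{eq:flat}
2\sqrt{(A_j+e_j)(A_{j+1}+e_{j+1})}\ge A_j+\ell A_{j+1}\qquad(1\le j\le N).
\end{equation}
Let $Z_j=\big(A-A_j,\,2\sqrt{A(A_j+e_j)}\big)/(A+A_j)$. Then
\[
|Z_j|^2-1=\frac{4Ae_j}{(A+A_j)^2},\qquad Z_j\cdot Z_{j+1}-1\ge\frac{-2qAA_{j+1}}{(A+A_j)(A+A_{j+1})}\ge-qm_j .
\]
With $T_j=1$, this is a chain of cost at most $4\sum_je_j/A$.

Let $\omega_j$ equal $1$ for $j\in\{1,n\}$, $\frac12$ for $1<j<n$, and $0$ for $j>n$. Choose $e_j=\ell^2\omega_j$, $A_j=j^2-\omega_j$ for $j\le n+1$, and $A_{j+1}=A_j/\rho^2$ for $j>n$. We check \eqref{eq:flat}. For $j>n$ it is the identity $2\rho=\rho^2+\ell$. For $j=1$ it follows from $A_2\le4$. For $2\le j\le n$, regard both sides as functions of $\ell\in[0,1]$. The inequality holds at $\ell=1$ because $\omega_j+\omega_{j+1}\ge1$. The ratio of the second factor under the root to the first lies in $[1,3]$, so the left side has derivative at most $2(\sqrt3+1)<8\le A_{j+1}$. The inequality therefore persists for $\ell<1$.

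Finally, $\sum_j\omega_j\le(n+2)/2$, $A=(n+1)^2\rho^{-2(N-n)}$ and $n(n+2)\le(n+1)^2$.
\end{proof}

To turn a taut chain into a method we use its polar polygon.

\begin{lemma}\label{lm:polar}
For a taut chain of length $n$, there are points $M_j=(X'_j,Y'_j)$, $0\le j\le n+1$, such that
\begin{enumerate}
\item[(i)] $M_{j-1}\cdot Z_j=M_j\cdot Z_j=1$ for $1\le j\le n+1$;
\item[(ii)] $1=X'_0>X'_1\ge\dots\ge X'_{n+1}=0$, and $X'_{j-1}=X'_j$ only if $M_{j-1}=M_j$;
\item[(iii)] $\eta_j:=1-(X'_j)^2-\ell(Y'_j)^2\ge0$ for all $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\Delta_j=Z_{j+1}-Z_j$ and $(X,Y)^\perp=(-Y,X)$. Tautness gives
\begin{equation}\label{eq:edges}
-Z_j\cdot\Delta_j=\alpha_j+qm_j\ge0,\qquad Z_{j+1}\cdot\Delta_j=\beta_j+qm_j\ge0 .
\end{equation}
The second relation implies $Y_{j+1}\ge Y_j$, hence $Z_j^\perp\cdot\Delta_j=Z_{j+1}^\perp\cdot\Delta_j>0$. For $1\le j\le n$ we may therefore define $M_j$ by $M_j\cdot Z_j=M_j\cdot Z_{j+1}=1$. With $M_0=(1,0)$ and $M_{n+1}=(0,1/Y_{n+1})$, this gives (i).

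Expand $M_j\cdot\Delta_j=0$ in the orthogonal basis $(Z,Z^\perp)$, for $Z=Z_j$ and for $Z=Z_{j+1}$. By \eqref{eq:edges}, $M_j\cdot Z_j^\perp\ge0\ge M_j\cdot Z_{j+1}^\perp$. Also $M_0\cdot Z_1^\perp<0$ and $M_{n+1}\cdot Z_{n+1}^\perp=0$. So $M_j-M_{j-1}$ is a nonnegative multiple of $Z_j^\perp$, and a positive one for $j=1$. This proves (ii).

Claim (iii) is clear for $j=0$ and $j=n+1$. For the other indices consider the bilinear form $[Z,\tilde Z]=\ell X\tilde X+Y\tilde Y$. We have $[Z,Z]\ge\ell$ whenever $|Z|\ge1$, and
\[
[Z_j,Z_{j+1}]=T_j-q+qX_{j+1}(1-X_j)\ge\ell .
\]
Thus $[Z,Z]\ge\ell$ on the segment from $Z_j$ to $Z_{j+1}$. The same holds on the rest of the line $M_j\cdot Z=1$, where $|Z|\ge1$ by \eqref{eq:edges}. The point $Z=(X'_j,\ell Y'_j)/(1-\eta_j)$ lies on this line and has $[Z,Z]=\ell/(1-\eta_j)$. Hence $\eta_j\ge0$.
\end{proof}

\begin{lemma}\label{lm:upper}
A taut chain of length $n$ and cost $E$ yields a method with $n$ oracle calls whose error is at most $\frac12(L+\mu)D^2E$.
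\end{lemma}

\begin{proof}
Translate so that $x_0=0$, and set $s_0=0$. Let
\[
w_k=X_k-X_{k+1},\qquad w'_k=X'_{k-1}-X'_k,\qquad m'_k=1-X'_k,\qquad m_0=0.
\]
Define vectors of $\R^4$ by
\[
\bz_k=(X_k,\,0,\,Y_k,\,0),\qquad\bmm_k=\big(\ell X'_k,\ \sqrt{q\ell}\,X'_k,\ \ell Y'_k,\ \sqrt{\ell\eta_k}\big).
\]
By Lemma~\ref{lm:polar},
\begin{equation}\label{eq:gram}
|\bmm_{k-1}|^2=|\bmm_k|^2=\bmm_{k-1}\cdot\bz_k=\bmm_k\cdot\bz_k=\ell\qquad(1\le k\le n+1).
\end{equation}

\emph{The method.} Start from the zero matrix $W\in\R^{d\times4}$ and $r_0=v_0=0$. For $k=1,\dots,n$, perform two steps.
\begin{enumerate}
\item[(a)] If $w'_k=0$, set $r_k=r_{k-1}$. Otherwise let $\bd=\bmm_k-\bmm_{k-1}$ and find $y_k$ such that the vectors
\[
p_k=\nabla f(y_k),\qquad r_k=y_k-p_k/\ell,\qquad\hat r_k=(m'_kr_k-m'_{k-1}r_{k-1})/w'_k
\]
satisfy $w'_kp_k+\frac12|\bd|^2\hat r_k=W\bd$. Replace $W$ by $W-\hat r_k\bd^\top$.
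\item[(b)] Let $\bd=\bz_{k+1}-\bz_k$ and compute
\[
u_k=\frac1{m_k}\Big(m_{k-1}v_{k-1}+W\bd+\sum_{i<k}\lambda_{ik}s_i\Big),\qquad s_k=S(u_k),\qquad v_k=u_k+qs_k .
\]
Replace $W$ by $W+s_k\bd^\top$.
\end{enumerate}
The output is $x=\sum_{k=1}^nw_ks_k\in\Pp$. The equation in (a) prescribes the gradient at $y_k$ of a positive combination of $f$ and $\frac\ell2\|\cdot\|^2-f$. Such a combination is strongly convex, so $y_k$ exists and is unique. For the analysis only, we also perform step (a) with $k=n+1$. Terms with $w'_k=0$ are omitted from the sums below.

\emph{Convexity.} Put $s_{n+1}=x^\star$, $r^\star=x^\star-\nabla f(x^\star)/\ell$, $r=r_{n+1}$ and $\Gamma_k=m_kv_k-m_{k-1}v_{k-1}$. By \eqref{eq:subg} and Proposition~\ref{prop:env},
\begin{align*}
m_k\big(h(s_k)-h(s_{k+1})\big)&\le m_k\ip{v_k}{s_{k+1}-s_k},\\
m'_k\chi(r_k)-m'_{k-1}\chi(r_{k-1})-w'_k\chi(r^\star)&\le w'_k\ip{p_k}{\hat r_k-r^\star},
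\end{align*}
where $m'_0\chi(r_0)$ is read as $0$. Summing these and using $h(x)\le\sum_kw_kh(s_k)$, we obtain
\begin{equation}\label{eq:J}
F(x)-F(x^\star)\le K(x,r)-K(x^\star,r^\star)+J,
\end{equation}
where
\[
J=\sum_{k=1}^n\ip{\Gamma_k}{x^\star-s_k}+\sum_{k=1}^{n+1}w'_k\ip{p_k}{\hat r_k-r^\star}.
\]

\emph{Three telescoping sums.} Let $\bz$ and $\bmm$ denote the current vectors: step (a) moves $\bmm$ from $\bmm_{k-1}$ to $\bmm_k$, and step (b) moves $\bz$ from $\bz_k$ to $\bz_{k+1}$. In step (a), \eqref{eq:gram} gives $\bd\cdot\bz_k=0$ and $\bd\cdot\bmm_k=\frac12|\bd|^2$. In step (b), \eqref{eq:gram} and \eqref{eq:edges} give $\bd\cdot\bmm_k=0$, $\bd\cdot\bz_{k+1}=\beta_k+qm_k$ and $|\bd|^2=\alpha_k+\beta_k+2qm_k$. With the Frobenius norm, the increments are therefore
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|c}
&\text{step (a)}&\text{step (b)}\\\hline
W\bmm&w'_kp_k&0\\
W\bz&0&\Gamma_k+\beta_ks_k-\sum_{i<k}\lambda_{ik}s_i\\
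\frac12\|W\|^2&-w'_k\ip{p_k}{\hat r_k}&\ip{\Gamma_k}{s_k}+\frac{\alpha_k+\beta_k}2\|s_k\|^2-\sum_{i<k}\lambda_{ik}\ip{s_i}{s_k}
\end{array}
\]
At the end, $W\bmm_{n+1}=\sum_kw'_kp_k$ and $W\bz_{n+1}=\sum_k\Gamma_k+\sum_i\lambda_{i,n+1}s_i$. Expanding the square below, with $|\bz_{n+1}|^2=1+\alpha_{n+1}$, we find
\[
\tfrac12\big\|W-x^\star\bz_{n+1}^\top+r^\star\bmm_{n+1}^\top\big\|^2=K(x^\star,r^\star)-J+\tfrac12\sum_{0\le i<j\le n+1}\lambda_{ij}\|s_i-s_j\|^2 .
\]
The first two columns of the matrix on the left are $\ell r-x$ and $\sqrt{q\ell}\,r$. By \eqref{eq:K}, the left side is at least $K(x,r)$. Together with \eqref{eq:J}, this gives
\[
F(x)-F(x^\star)\le\tfrac12\sum_{i<j}\lambda_{ij}\|s_i-s_j\|^2\le\tfrac12D^2E .\qedhere
\]
\end{proof}

Hard instances come from the problem dual to the one that defines $E_N(q)$. Given $\sigma_j,\tau_j\in\R^2$ for $1\le j\le N$, put $\kappa_j=\sigma_j\cdot\tau_j$. Define points of $(\R^2)^N$ by $\xi_0=0$ and
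\begin{align*}
\xi_j&=(\sigma_1-\tau_1,\dots,\sigma_{j-1}-\tau_{j-1},\sigma_j,0,\dots,0)\qquad(1\le j\le N),\\
\xi_{N+1}&=(\sigma_1-\tau_1,\dots,\sigma_N-\tau_N).
\end{align*}
With $\tau_0=\sigma_{N+1}=0$, their distances for $i<j$ are
\begin{equation}\label{eq:dist}
\|\xi_i-\xi_j\|^2=|\tau_i|^2+\sum_{i<l<j}|\sigma_l-\tau_l|^2+|\sigma_j|^2 .
\end{equation}
Call $(\sigma,\tau)$ a \emph{configuration} if all these distances are at most $1$ and all $\kappa_j\ge0$. For $1=X_1\ge\dots\ge X_{N+1}=0$, let
\[
\Phi(X;\sigma,\tau)=\sum_{j=1}^N\Big(|X_j\sigma_j-X_{j+1}\tau_j|^2-|\sigma_j-\tau_j|^2-2q(1-X_{j+1})\kappa_j\Big).
\]

\begin{lemma}\label{lm:dual}
There is a configuration with $\min_X\Phi(X;\sigma,\tau)=E_N(q)$ and all $\kappa_j>0$. There is also a taut chain of length at most $N$ and cost at most $E_N(q)$.
\end{lemma}

\begin{proof}
Both $\Phi$ and \eqref{eq:dist} are linear in the Gram matrices of the pairs $(\sigma_j,\tau_j)$. These range over the cone of positive semidefinite $2\times2$ matrices with nonnegative entries, and the distance constraints cut out a compact convex set. Since $\Phi$ is convex in $X$, the minimax theorem gives a saddle point. Let $\Phi^\star$ be its value.

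For any $X$ and any weights $\lambda_{ij}\ge0$, define $T_l$ and $Y_l\ge0$ through \eqref{eq:weights}. Comparing the coefficients of $|\sigma_l|^2$, $|\tau_l|^2$ and $\kappa_l$ shows that
\begin{equation}\label{eq:lagr}
\Phi-\sum_{i<j}\lambda_{ij}\|\xi_i-\xi_j\|^2=-\sum_{l=1}^NB_l,
\end{equation}
where
\[
B_l=|Y_l\sigma_l-Y_{l+1}\tau_l|^2+2\big(Z_l\cdot Z_{l+1}+qm_l-T_l\big)\kappa_l .
\]
If $X$ and $\lambda$ come from a chain, then every $B_l\ge0$, so $\Phi\le\sum\lambda_{ij}$ on configurations. Thus $\Phi^\star\le E_N(q)$.

Conversely, fix the $X$ of the saddle point and maximize $\Phi$ over the Gram matrices. The zero matrices satisfy the distance constraints strictly, so these constraints have Lagrange multipliers $\lambda_{ij}\ge0$. By \eqref{eq:lagr}, $\Phi^\star$ is the supremum of $\sum\lambda_{ij}-\sum B_l$ over a product of cones. Hence $\sum\lambda_{ij}=\Phi^\star$ and each $B_l$ is nonnegative on its cone. Take $\sigma_l,\tau_l$ in the same direction, with lengths $Y_{l+1}+\epsilon$ and $Y_l+\epsilon$. Dividing $B_l\ge0$ by $\kappa_l$ and letting $\epsilon\downarrow0$ gives $T_l\le Z_l\cdot Z_{l+1}+qm_l$. The other constraints of a chain follow from \eqref{eq:weights}. We have found a chain of cost $\Phi^\star$. So $\Phi^\star=E_N(q)$ and this chain is optimal.

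Now take the configuration of the saddle point. The choice $X_1=\dots=X_j=1$, $X_{j+1}=\dots=X_{N+1}=0$ gives $\Phi\le2\kappa_j$. Therefore $2\kappa_j\ge E_N(q)$, which is positive by Lemma~\ref{lm:est}. For any optimal chain, \eqref{eq:lagr} gives $E_N(q)\le\Phi\le E_N(q)-\sum B_l$. All $B_l$ vanish, and so $T_l=Z_l\cdot Z_{l+1}+qm_l$ for every $l\le N$.

It remains to remove degenerate points. Discard those before the last point with $X_j=1$. On each remaining edge,
\[
Y_jY_{j+1}=T_j-X_jX_{j+1}-qm_j\ge\ell m_j>0 .
\]
If $X_j=X_{j+1}$, then \eqref{eq:edges}, which uses only the equalities just proved, forces $Z_j=Z_{j+1}$. In that case delete $Z_j$ and $T_j$. The resulting chain is taut and its cost has not increased.
\end{proof}

\begin{lemma}\label{lm:lower}
We have $\RN\ge\frac12(L+\mu)D^2E_N(q)$.
\end{lemma}

\begin{proof}
Take the configuration of Lemma~\ref{lm:dual}, a unit vector $e$ and $\epsilon>0$. For a linear isometry $U:(\R^2)^N\to e^\perp$, define
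\[
\zeta_0=x_0=\epsilon e,\qquad\zeta_j=U\xi_j\quad(1\le j\le N+1),\qquad\Pp_j=\conv\{\zeta_0,\dots,\zeta_j\}.
\]
Each $\Pp_j$ has diameter at most $\sqrt{1+\epsilon^2}$.

For real $X_j$ with $X_1=1$ and $X_{N+1}=0$, block $j$ of the affine combination $\sum_{i=1}^N(X_i-X_{i+1})\xi_i$ is $X_j\sigma_j-X_{j+1}\tau_j$. Since all $\tau_j\ne0$, equating this combination to $\xi_{N+1}$ would force $X_2=\dots=X_{N+1}=1$, which is impossible. Since all $\sigma_j\ne0$, the points $\xi_1,\dots,\xi_N$ are linearly independent. It follows that $\zeta_0,\dots,\zeta_{N+1}$ are affinely independent.

Let $h$ be an affine function with $h(\zeta_j)=q\sum_{i<j}\kappa_i$ for $j\ge1$, and $h(\zeta_0)=1+h(\zeta_N)$. Take
\[
f=\tfrac\ell2\|\cdot\|^2,\qquad g=\tfrac q2\|\cdot\|^2+h .
\]
If there are ties, the oracle uses the first $\Pp_j$ that contains a minimizer, and returns the minimizer of least norm in it.

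\emph{Each call reveals one block.} Suppose that $u$ is orthogonal to the images of blocks $k,\dots,N$. Let $s=\sum_{i\le k}\omega_i\zeta_i$ minimize $\varphi=\ip{u}{\cdot}+g$ over $\Pp_k$. For $j>k$, the derivative of $\varphi$ at $s$ along $\zeta_j-\zeta_k$ is
\[
-q\omega_k\kappa_k+q\sum_{k\le i<j}\kappa_i\ge0 .
\]
The derivative along $\zeta_k-s$ is also nonnegative, hence so is the one along $\zeta_j-s$. Thus $s$ minimizes $\varphi$ over $\Pp_{N+1}$. The answer $S(u)$ therefore lies in $\Pp_k$ and depends only on the first $k$ blocks of $U$. It is the same for $\Pp=\Pp_N$ and for $\Pp=\Pp_{N+1}$.

\emph{Choice of $U$.} Run a given method. When it makes its $k$th query $u_k$, map block $k$ to a plane orthogonal to $e$, to the earlier planes and to $u_1,\dots,u_k$. This is possible because $d\ge3N+1$. The blocks already chosen determine the answer and the values of $g$ on $\Pp_k$. The run is then identical on the instances $\Pp_N$ and $\Pp_{N+1}$, so its output lies in $\Pp_N$.

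\emph{The error.} Let $x^\circ$ minimize $F=\frac12\|\cdot\|^2+h$ over $\conv\{\zeta_1,\dots,\zeta_N\}$. The derivative of $F$ at $x^\circ$ along $\zeta_0-x^\circ$ is $h(\zeta_0)-h(x^\circ)-\|x^\circ\|^2\ge0$. So $x^\circ$ also minimizes $F$ over $\Pp_N$. On the instance $\Pp_{N+1}$, the error is at least
\[
F(x^\circ)-F(\zeta_{N+1})=\tfrac12\min_X\Phi(X;\sigma,\tau)=\tfrac12E_N(q).
\]
Multiplying lengths by $D/\sqrt{1+\epsilon^2}$ and function values by the square of this factor preserves $L$ and $\mu$. Applying the argument at that scale and letting $\epsilon\downarrow0$ proves the lemma.
\end{proof}

These lemmas combine into our main result.

\begin{theorem}\label{th:exact}
For all $L,D>0$, $\mu\ge0$, $N\ge1$ and $d\ge3N+1$,
\[
\RN=\frac{(L+\mu)D^2}{2}\,E_N\Big(\frac{\mu}{L+\mu}\Big),
\]
and the method of Lemma~\ref{lm:upper} guarantees this error in every dimension. Moreover, with $\varepsilon_N$ as in \eqref{eq:eps},
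\[
\frac{\varepsilon_N}{24}\le\frac{(L+\mu)D^2\rho^{2N}}{2(1+\Sigma_N)}\le\RN\le\varepsilon_N .
\]
In particular $\RN^{1/N}\to\rho^2$, so no dimension-free guarantee has a smaller ratio than Theorem~\ref{th:linear}.
\end{theorem}

\begin{proof}
The equality follows from Lemmas~\ref{lm:upper}, \ref{lm:dual} and \ref{lm:lower}. The last two inequalities are Lemma~\ref{lm:est}. For the first one, take $n=\lfloor\Sigma_N\rfloor$ in \eqref{eq:eps}. The ratio of $\varepsilon_N$ to the second term is at most
\[
2(2-\rho)^2\rho^{-2(n-1)}\,\frac{n+2}{n}.
\]
For $n=1$ this is at most $24$. For $n\ge2$ we have $\rho^2\ge1-1/n\ge\frac12$. Then $(2-\rho)^2\le2$ and $\rho^{-2(n-1)}\le3$, and the ratio is again at most $24$.
\end{proof}

Up to an absolute constant, this error is reached for all $N$ at once, with one gradient per oracle call.

\begin{corollary}\label{cor}
Let $0<\mu\le L$ and $n=\lceil1/\theta\rceil$. Run $2n$ iterations of CGS. Then start Algorithm~\ref{algo} from the point among $x_n,\dots,x_{2n-1}$ with the smallest certificate. For every $N\ge1$, the error after $N$ oracle calls is at most $C\,\RN$, where $C$ is an absolute constant.
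\end{corollary}

\begin{proof}
Since $1\le\Sigma_N\le\min\{N,1/\theta\}$, Theorem~\ref{th:exact} gives $\RN\ge\frac14LD^2\rho^{2N}\max\{1/N,\theta\}$. Since $\theta\le1/\sqrt2$ and $n\le2/\theta$, the number $\rho^{-4n}$ is bounded by an absolute constant. For $N\le2n$ the claim now follows from \eqref{eq:old}.

Sum \eqref{eq:descent} with $\alpha=1/n$ over $k=n,\dots,2n-1$, and apply \eqref{eq:old} at $k=n$. The selected point has certificate at most $5LD^2/(2n)$. Its gradient and its oracle answer are already known. For $N>2n$, Theorem~\ref{th:linear} therefore bounds the error by $105\,\theta LD^2\rho^{2N-4n}$.
\end{proof}

\subsection{Related works and discussion}\label{sec:related}

Without strong convexity, the order $LD^2/N$ is optimal in high dimension \cite{jaggi,lan}. Worst-case errors of the classical conditional gradient method were computed numerically in \cite{thg}. For strongly convex $g$, Nesterov \cite{nesterov18} proved an $O(1/k^2)$ bound, and ratios of the form $1-\Theta(\mu/L)$ appear in \cite{ghadimi,pena,zhaozhu}.

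The closest competitors of Algorithm~\ref{algo} are primal--dual methods with Bregman steps \cite{cp,lanzhou,dl}, which can be run with $\nabla f$ and $S$ alone. The best ratio we know for them is $1-(1+o(1))\sqrt{\mu/L}$, whereas $\rho^2=1-(2+o(1))\sqrt{\mu/L}$. Unlike ours, they apply to general norms. Chen and Xu \cite{chenxu} recently studied accelerated generalized conditional gradient methods. Their linear convergence theorem assumes that one of the terms is both smooth and strongly convex, which we do not require.

The number $\rho^2$ is familiar from unconstrained minimization with condition number $1+L/\mu$. It is attained by the triple momentum method \cite{tmm} and by ITEM \cite{item}, and it is optimal there \cite{dt}. Exact minimax errors in that setting are given in \cite{dt,drori26}. Through the duality of \cite{bach}, the upper bounds transfer to the dual of \eqref{eq:prob} when $f$ is quadratic. For general $f$, the composite versions that we know need a proximal map of $f$ or of $g$. To our knowledge, two things are new: that $\nabla f$ and $S$ suffice for this ratio, and the exact value of $\RN$ as a function of $\mu$ and the diameter.

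Several tools are borrowed. Combining interpolation inequalities into a sum of squares is the approach of performance estimation \cite{drte,thg}. Reading a hard instance from the dual of such a proof follows the spirit of \cite{drori17,dt}. The adaptive rotation in Lemma~\ref{lm:lower} is the resisting oracle of \cite{ny}, recently used for linear minimization oracles in \cite{gl}. High dimension is essential: in fixed dimension, cutting planes give logarithmic complexity with a linear minimization oracle even without strong convexity \cite{hwp}.

We have not shown that the exact value $\RN$ can be attained with a single gradient per oracle call. Corollary~\ref{cor} achieves this only up to a constant, which we did not try to optimize.

\section{Application to machine learning problems}

We work out the constants for the two problems studied in \cite{rfc}. No numerical experiments are reported.

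\subsection{Regularized optimal transport}

Here $\Pp$ is the set of couplings $\gamma$ of two probability vectors. The term $f$ is the transport cost plus a quadratic Laplacian penalty, and $g(\gamma)=\lambda\sum_{i,j}\gamma_{ij}\log\gamma_{ij}$. The oracle is an entropic transport problem with cost matrix $u$ \cite{cuturi}, which we assume to be solved exactly.

The entropy has infinite slope at $0$, so $C_F$ is infinite whenever $\Pp$ has more than one point. Let $\bar\gamma$ be the largest entry of the marginals. Every coupling has entries at most $\bar\gamma$, so we may take $\mu=\lambda/\bar\gamma$ and $D^2=2\bar\gamma$. By Theorem~\ref{th:linear}, the error of Algorithm~\ref{algo} is at most $\varepsilon$ as soon as
\[
k\ge\frac12\sqrt{1+\frac{L\bar\gamma}{\lambda}}\ \log\frac{42\,G(x_0)}{\varepsilon}.
\]
Every subproblem keeps the same regularization parameter $\lambda$.

\subsection{Learning with elastic-net regularization}

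Here $f$ is a smooth convex loss, $g(x)=\lambda\|x\|^2$ and $\Pp$ is the $\ell_1$ ball of radius $\tau$. Thus $\mu=2\lambda$, $D=2\tau$, and Algorithm~\ref{algo} has ratio $(1-\sqrt{2\lambda/(L+2\lambda)})^2$. In this example $S$ is a projection, so accelerated proximal methods are available at the same cost per iteration. The lower bound of Theorem~\ref{th:exact} is a worst case over $g$, and does not restrict methods designed for this particular regularizer.

\end{document}
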